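# Asymptotic equivalence and efficient rank-based inference for common-shock copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Common shocks give a copula a singular component. When the margins are unknown, the ties created by the shocks are hidden, and estimation usually falls back on moments or distances. We show that the ties can be recovered from the ranks and that likelihood inference can be restored. The dimension is fixed, and the graph of the pairs that can be tied is known and connected. Consider distributions whose density, with respect to a natural singular measure, is bounded away from zero and infinity and piecewise Hölder of order $s$. If $s>1/2$, the ranks are asymptotically equivalent, in Le Cam's sense, to the sample observed up to a single increasing map common to all coordinates. The ranks together with one coordinate are equivalent to the whole sample if and only if $s>1/2$. For smoothly and nondegenerately parametrized Marshall–Olkin copulas, we also turn any $\sqrt n$-consistent rank estimator into an explicit efficient one. This covers the extreme-value copulas of Mazo, Girard and Forbes.

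**Keywords:** singular copula, common shock, ranks, Le Cam distance, semiparametric efficiency, longest increasing subsequence.

## 1 Introduction

Dependence often arises because one event affects several variables at once. The Marshall–Olkin distribution [14] is the classical model of this mechanism. The one-factor copulas with Durante generators (FDG) of Mazo, Girard and Forbes [16], and their extreme-value limits (EV-FDG), are more recent ones. In all these models, two coordinates are equal with positive probability once they are put on the right scales. If the margins are unknown, so are the scales, and one cannot see which observations are tied. The main approaches to inference are reviewed below.

Pseudo-likelihood [12] evaluates the copula density at the normalized ranks. Efficient procedures are available through sieves [6] and, for Gaussian copulas, through the ranks alone [13, 20]. These works require a Lebesgue density. A density with respect to a singular measure does not help directly, because normalized ranks typically miss the singular set by a distance of order $n^{-1/2}$.

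Moment and minimum distance methods need no density. They include least squares on dependence coefficients [15, 16], the procedures of [10], and maximum mean discrepancy [1]. They are widely applicable, but they do not determine how much information the data contain.

Maximum likelihood is classical for Marshall–Olkin lifetimes [19]. There, all the variables are measured on one clock and the ties are visible, which is precisely what a copula model does not grant.

We prove that the common clock can be rebuilt from the ranks. The dimension is fixed, and the graph of the pairs that can be tied is known and connected. There are three results.

- Under bounds on the densities, longest increasing subsequences recover the ties with a polylogarithmic number of errors (Theorem 1).
- Over a nonparametric class of positive, piecewise $s$-Hölder densities with $s>1/2$, the clock can be rebuilt with an error that vanishes in total variation. For every decision problem with bounded loss, $d$ unknown scales then cost no more than one. One known margin is as good as the whole sample exactly when $s>1/2$ (Theorem 2).
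- In smooth nondegenerate Marshall–Olkin families, one step of partial likelihood on the rebuilt clock is semiparametrically efficient (Theorem 3). The gain over inverting Spearman's rho can be arbitrarily large.

Several ingredients come from earlier work. Longest increasing subsequences have length of order $\sqrt n$ under a regular density [8], and Dubach [9] proved a law of large numbers for those of linear length. Theorem 1 identifies their elements. The index $1/2$ is familiar from the equivalence between density estimation and white noise [18], and our counterexample is in the spirit of [5]. The partial likelihood and its least favorable submodel are those of survival analysis [2, 3, 7].

Section 2 constructs the aligned sample and states the equivalence theorem. Section 3 treats parametric inference, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

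## 2 Common shocks seen through the ranks

Section 2.1 sets the framework and Section 2.2 recovers the ties. The main theorem is in Section 2.3, and examples follow in Section 2.4.

### 2.1 Common-shock copulas

Fix $d\ge2$. Let $X=(X_1,\dots,X_d)$ be a nonnegative random vector with continuous, possibly different, margins. Independent copies $X^{(1)},\dots,X^{(n)}$ form the rows of an $n\times d$ array. Each column is observed through an unknown increasing map, and $R_i^{(k)}$ is the rank of $X_i^{(k)}$ in column $i$. Put
$$F_n(t)=\#\{k:X_1^{(k)}\le t\}/(n+1).$$

The *tie graph* has vertices $1,\dots,d$ and an edge $\{i,j\}$ whenever $P(X_i=X_j)>0$. It is assumed known. For each edge, the copula of $(X_i,X_j)$ charges an increasing curve, which may be unknown.

We write $\tilde O(a_n)$ for a quantity bounded by $a_n$ times a fixed power of $\log n$. *With high probability* means with probability $1-O(1/n)$. The following assumptions involve numbers $1\le\tau\le b\le M$, which may depend on $n$, with $M=\tilde O(1)$.

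**(A1)** The tie graph is connected, and $P(\max_iX_i>b)\le n^{-2}$.

**(A2)** Each $X_i$ has a density bounded by $M$. So does the law of each pair $(X_i,X_j)$ restricted to the complement of the diagonal.

**(A3)** For each edge, $P(X_i=X_j\in dt)\ge dt/M$ on $[0,\min(\tau+1,b)]$.

The main case is $\tau=b=1$ with $M$ constant. Taking $\tau<b$ allows a tail in which ties are rare.

### 2.2 Construction and properties of the aligned sample

The *aligned sample* $\hat X$ is computed from the ranks in $O(d^2n\log n)$ operations, with no tuning parameter.

1. For each edge $\{i,j\}$, choose by a fixed rule a largest set $H_{ij}$ of rows on which columns $i$ and $j$ are in the same order. This is a longest increasing subsequence.

2. Root a spanning tree of the tie graph at $1$, and put $\check X_1^{(k)}=R_1^{(k)}/(n+1)$. If $j$ is a child of $i$, interpolate linearly through $(0,0)$, the points $(R_j^{(l)},\check X_i^{(l)})$ for $l\in H_{ij}$, and $(n+1,1)$. Let $\check X_j^{(k)}$ be the value of this function at $R_j^{(k)}$.

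3. In each row $k$, link $i$ and $j$ if $k\in H_{ij}$. Let $\hat X_i^{(k)}$ be the minimum of $\check X_j^{(k)}$ over the connected component of $i$.

**Theorem 1.** *Assume (A1)–(A3). With high probability, and uniformly over the laws satisfying these assumptions, the following hold.*

*(i) For each edge, among the rows with $\min(X_i^{(k)},X_j^{(k)})\le\tau$, the sets $H_{ij}$ and $\{k:X_i^{(k)}=X_j^{(k)}\}$ differ by $\tilde O(1)$ rows.*

*(ii) For all $i$ and $k$,*
$$\left|\min\big(\hat X_i^{(k)},F_n(\tau)\big)-F_n\big(\min(X_i^{(k)},\tau)\big)\right|=\tilde O(1/n).$$

*(iii) Outside $\tilde O(1)$ rows, $\hat X_i^{(k)}-\hat X_j^{(k)}$ and $X_i^{(k)}-X_j^{(k)}$ have the same sign, zero included, whenever $\min(X_i^{(k)},X_j^{(k)})\le\tau$.*

When $\tau=b$, the truncations disappear. The ratio $|H_{ij}|/n$ then estimates the singular mass $P(X_i=X_j)$ with the same normal limit as if the ties were visible.

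### 2.3 Asymptotic equivalence

A few misplaced rows do not affect an average, but other statistics can detect them. The order of the entries between two successive ties is also still unknown. We now show that both defects can be repaired by randomization.

For a partition $\pi$ of $\{1,\dots,d\}$, let $\mu_\pi$ be the law obtained by giving each block one independent standard uniform value. Fix a set $\mathcal S$ of partitions that contains the partition into singletons, and put $\mu=\sum_{\pi\in\mathcal S}\mu_\pi$. A *cell* is a subset of $(0,1)^d$ obtained by prescribing the order of the coordinates, with equalities given by a partition in $\mathcal S$. An example is $\{x_1=x_3<x_2\}$.

Let $0<s\le1$ and $L>\log|\mathcal S|$. The class $\mathcal P(\mathcal S,s,L)$ consists of the laws $p\,d\mu$ such that $X_1$ is uniform, $|\log p|\le L$, and
$$|\log p(x)-\log p(y)|\le L\|x-y\|_\infty^s\qquad\text{for }x,y\text{ in the same cell}.$$
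Its members share one tie graph. Uniformity of $X_1$ fixes the clock. We compare four experiments indexed by this class.

| Experiment | Observation |
|---|---|
| $\mathcal R_n$ | the ranks within each column |
| $\mathcal O_n$ | the pooled order of all $nd$ entries, ties included |
| $\mathcal R_n^+$ | the ranks and the values in the first column |
| $\mathcal X_n$ | the whole array |

Thus $\mathcal O_n$ reveals the array up to one increasing map, and $\mathcal R_n^+$ is available when the first margin is known.

In each of the pairs $(\mathcal R_n,\mathcal O_n)$ and $(\mathcal R_n^+,\mathcal X_n)$, the first observation is a function of the second. Le Cam's distance $\Delta$ is therefore the smallest worst-case total variation error with which the second can be simulated from the first, without knowing $p$.

**Theorem 2.** *Consider the class $\mathcal P(\mathcal S,s,L)$.*

*(i) If the tie graph is connected and $s>1/2$, there is $c>0$ such that*
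$$\Delta(\mathcal R_n,\mathcal O_n)=O(n^{-c})\qquad\text{and}\qquad\Delta(\mathcal R_n^+,\mathcal X_n)=O(n^{-c}).$$

*(ii) If the tie graph is disconnected, neither distance tends to zero. If $s\le1/2$, then $\Delta(\mathcal R_n^+,\mathcal X_n)$ does not tend to zero.*

Part (i) is global and passes to every submodel. Any test, estimator or confidence set based on the pooled order has a randomized rank-based version with the same law, up to $O(n^{-c})$. With one known margin, the same is true of any procedure based on the whole array, maximum likelihood included.

### 2.4 Examples

**Example 1** (FDG copulas). In [16], the coordinates are independent given a uniform factor $X_0$. The pair $(X_0,X_i)$ has copula $\min(u,v)f_i(\max(u,v))$. Given $X_0=t$, the variable $X_i$ therefore has an atom at $t$ of mass
$$g_i(t)=f_i(t)-tf_i'(t),$$
and density $f_i'(\max(x,t))$ elsewhere.

Let $\mathcal S$ consist of the partitions with at most one block $D$ of size two or more. If this block takes the value $t$, then
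$$p(x)=\prod_{i\in D}g_i(t)\prod_{i\notin D}f_i'(\max(x_i,t)).$$
If there are no ties, then
$$p(x)=\int_0^1\prod_if_i'(\max(x_i,t))\,dt+\sum_jg_j(x_j)\prod_{i\ne j}f_i'(\max(x_i,x_j)).$$
Theorem 2(i) thus covers the nonparametric FDG class in which the $f_i'$ are uniformly $s$-Hölder, $s>1/2$, and the $f_i'$ and $g_i$ are uniformly bounded away from zero.

The authors of [16] ask how to estimate the generators nonparametrically although the factor is unobserved. A tie reveals the factor, which gives a direct answer.

**Proposition 1.** *Consider an FDG copula with $d\ge3$, bounded $f_i'$, and $g_i$ bounded away from zero.*

*(i) For distinct $i,j,l$ and every $\delta>0$, the estimator*
$$\hat f_i(u)=\frac{\#\{k:\hat X_j^{(k)}=\hat X_l^{(k)}\le u,\ \hat X_i^{(k)}\le u\}}{\#\{k:\hat X_j^{(k)}=\hat X_l^{(k)}\le u\}}$$
*satisfies $\sup_{\delta\le u\le1}|\hat f_i(u)-f_i(u)|=O_P(n^{-1/2})$.*

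*(ii) Let $f_i(t)=\theta_i+(1-\theta_i)t$ with $\theta\in(0,1)^d$. The maximum likelihood estimators of $\theta$ computed from $\hat X$ and from $X$ differ by $o_P(n^{-1/2})$. In this family, unknown margins cause no loss of efficiency.*

**Example 2** (Marshall–Olkin copulas). Let $\mathcal D$ be a family of nonempty sets covering $\{1,\dots,d\}$. Put
$$X_i=\min\{E_S:S\in\mathcal D,\ i\in S\},\tag{1}$$
where the $E_S$ are independent exponential variables with rates $\lambda_S>0$. The Marshall–Olkin copula is the survival copula of $X$, so the ranks of $X$ are the reversed ranks of the data.

The tie density decays in the tail, and these laws are in general outside the class of Theorem 2. If the tie graph is connected, Theorem 1 still applies, with $b$ of order $\log n$ and $\tau$ of order $\log\log n$.

**Example 3** (EV-FDG copulas). For $\theta\in(0,1)^d$, take in (1)
$$\lambda_S=\prod_{i\in S}\theta_i\prod_{i\notin S}(1-\theta_i)+\sum_{i=1}^d(1-\theta_i)\mathbf 1(S=\{i\}).$$
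Order the arguments as $u_{(1)}\le\dots\le u_{(d)}$, and the parameters accordingly. The exponent of $u_{(i)}$ in the survival copula is $\theta_{(i)}\prod_{j<i}(1-\theta_{(j)})+1-\theta_{(i)}$. This is the copula of [16, Theorem 2].

## 3 Parametric inference

Consider (1) with rates $\lambda_S(\theta)$, where $\theta$ ranges over an open subset of a Euclidean space. Assume the following.

**(B1)** The tie graph is connected, and the rates are positive and of class $C^3$.

**(B2)** The differential of $\theta\mapsto(\lambda_S/\sum_{S'}\lambda_{S'})_{S\in\mathcal D}$ is injective.

**(B3)** A $\sqrt n$-consistent rank-based estimator $\tilde\theta$ is given.

These assumptions hold for EV-FDG copulas with $d\ge3$. Indeed,
$$\theta_i\theta_j=\sum_{S\supset\{i,j\}}\lambda_S\Big/\sum_{S\ni i}\lambda_S,$$
these products determine $\theta$ smoothly, and each can be estimated by inverting Spearman's rho.

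The set of surviving coordinates is a Markov chain. It moves from $A$ to $A\setminus D$, for nonempty $D\subset A$, at rate
$$q_{A,D}(\theta)=\sum_{S:\,S\cap A=D}\lambda_S(\theta).$$
Put $\zeta_{A,D}=\nabla_\theta\log q_{A,D}$, with $\zeta_{A,D}=0$ if the rate vanishes. For nonnegative weights $y=(y_A)_{A\neq\emptyset}$, define
$$\bar\zeta(y)=\frac{\sum_{A,D}y_Aq_{A,D}\zeta_{A,D}}{\sum_{A,D}y_Aq_{A,D}}.$$
With $y_A(t)=P_\theta(\{i:X_i\ge t\}=A)$ and $v^{\otimes2}=vv^T$, let
$$I(\theta)=\int_0^\infty\sum_{A,D}y_A(t)\,q_{A,D}\,\big(\zeta_{A,D}-\bar\zeta(y(t))\big)^{\otimes2}dt.\tag{2}$$

An *event* of an array $x$ is a pair $(k,t)$ such that $t$ is a value in row $k$. Its type is given by $A=\{i:x_i^{(k)}\ge t\}$ and $D=\{i:x_i^{(k)}=t\}$. Let $Y_A(t)$ be the number of rows $l$ with $\{i:x_i^{(l)}\ge t\}=A$. The partial likelihood score up to level $u$ is
$$\mathcal U(\theta;x,u)=\sum_{\text{events }(k,t),\ t\le u}\big(\zeta_{A,D}-\bar\zeta(Y(t))\big).$$
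With $u_n=\lfloor n-n/\log n\rfloor/(n+1)$, define
$$\hat\theta=\tilde\theta+n^{-1}I(\tilde\theta)^{-1}\,\mathcal U(\tilde\theta;\hat X,u_n).\tag{3}$$

A rank-based estimator $T_n$ is *regular* at $\theta$ if, under $\theta+h/\sqrt n$, the variable $\sqrt n(T_n-\theta)-h$ has a limit law that does not depend on $h$.

**Theorem 3.** *Assume (B1)–(B3). Then $I(\theta)$ is positive definite, the estimator (3) is regular, and*
$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}N\big(0,I(\theta)^{-1}\big).$$
*The limit law of every regular rank-based estimator is the convolution of this normal law with another distribution.*

**Remark 1.** The lower bound comes from a smooth submodel in which the margins vary with $\theta$. It therefore also applies to estimators that use the raw data and are regular in the model with unknown margins.

**Example 4** (Cuadras–Augé copula). The bivariate margins of EV-FDG copulas have the form $\lambda_{\{1,2\}}=\theta$, $\lambda_{\{1\}}=\lambda_{\{2\}}=1-\theta$. Formula (2) becomes
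$$I(\theta)=\frac{1+\theta}{\theta(1-\theta)(2-\theta)}-\int_0^1\frac{u^{2-2\theta}}{2-\theta u^{1-\theta}}\,du.$$
The first term is the information with known margins, and the second is the cost of the unknown clock. As $\theta\to0$, the optimal variance is equivalent to $2\theta$. The asymptotic variance obtained by inverting $\rho=3\theta/(4-\theta)$ tends to $16/9$. The relative efficiency of that estimator is thus equivalent to $9\theta/8$, and tends to zero.

## 4 Discussion

A singular component is usually treated as an obstacle to likelihood inference. Under the assumptions above, it synchronizes the margins. Only one unknown increasing map remains, and in Marshall–Olkin models it plays the role of a baseline hazard.

The results are asymptotic, in fixed dimension, and require exact ties on the latent scale. The aligned sample and the estimators are explicit. The randomization behind Theorem 2 is a theoretical device, and no claim is made about its computational cost.

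Some questions are left open here. The index $1/2$ is shown to be necessary for the pair $(\mathcal R_n^+,\mathcal X_n)$ only, and less smoothness might suffice for $(\mathcal R_n,\mathcal O_n)$. It would also be useful to know how fast the dimension may grow, and how much measurement error the ties can bear.

## A Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

**Proof of Theorem 1** For a pair $\{i,j\}$, call a row a *tie* if its two entries are equal, and *untied* otherwise. A *chain* is a set of rows on which the two columns are in the same order. Almost surely, different rows share no value.

Put $\varepsilon=M^2(\log n)^2/n$. With high probability, all entries lie in $[0,b]$ and the following hold for all intervals $I\subset[0,b]$ and all edges.

- **(E1)** $I$ contains at most $2M(n|I|+\log^2n)$ entries of each column.
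- **(E2)** If $|I|\ge\varepsilon$ and $I$ meets $[0,\tau]$, then $I$ contains at least $n|I|/(2M^2)$ ties.
- **(E3)** If $|I|\ge\varepsilon$, every chain of untied rows in $I^2$ has fewer than $n|I|/(2M^2)$ elements.

To see this, round the endpoints to a grid of mesh $1/n$ and take a union bound. Statements (E1) and (E2) follow from Chernoff's bound. For (E2), note that a row is a tie in $I$ with probability at least $\min(|I|,1)/M\ge|I|/M^2$.

For (E3), the expected number of untied chains of size $r$ in $I^2$ is at most
$$(nM|I|^2)^r/(r!)^2\le(e^2nM|I|^2/r^2)^r.$$
When $r$ is of order $n|I|/M^2\ge\log^2n$, this is at most $(CM^5/n)^r$, which is smaller than any power of $1/n$.

By (A2) and Chernoff's bound, we also have with high probability:

- **(E4)** For a given $\varepsilon'=\tilde O(1/n)$, only $\tilde O(1)$ rows have two distinct values within $\varepsilon'$ of each other.

(i) The *span* of an untied row is the closed interval between its two entries. A tie lying in the span of an untied member of $H_{ij}$ cannot be in a chain with it, so it is not in $H_{ij}$. A tie outside all these spans can be added to the chain, so it is in $H_{ij}$.

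Let $I$ be a connected component of the union of these spans. Each member of $H_{ij}$ has both entries in $I$, both to its left, or both to its right. Replacing the members in $I^2$ by all the ties in $I$ therefore gives another chain. By maximality,
$$\#\{\text{ties in }I\}\le\#\{\text{untied members of }H_{ij}\text{ in }I^2\}.\tag{4}$$
If $I$ meets $[0,\tau]$, then (E2), (E3) and (4) force $|I|<\varepsilon$. In particular,
$$k\in H_{ij},\quad\min(X_i^{(k)},X_j^{(k)})\le\tau\quad\Longrightarrow\quad|X_i^{(k)}-X_j^{(k)}|<\varepsilon.\tag{5}$$
By (E4), these components contain $\tilde O(1)$ untied members in total. By (4), they contain no more omitted ties than that. This proves (i). We call its exceptional rows *misclassified*.

(ii) By (i) and (E2), there is $\varepsilon_1=\tilde O(1/n)$ such that every subinterval of $[0,\tau]$ of length $\varepsilon_1$ contains a tie belonging to $H_{ij}$.

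We first prove the bound for $\check X$, by induction along the tree. It is exact at the root. If $j$ is a child of $i$, then $\check X_j^{(k)}$ increases with $X_j^{(k)}$, and it equals $\check X_i^{(k)}$ at the ties belonging to $H_{ij}$. Bracket $\min(X_j^{(k)},\tau)$ by such ties, at distance at most $\varepsilon_1$. The induction hypothesis and (E1) give the upper and lower bounds. Within $\varepsilon_1$ of $0$ or $\tau$, use the trivial bound $0$ or $F_n(\tau)$ in place of the missing tie.

By (5), coordinates linked in step 3 differ by less than $\varepsilon$ after truncation at $\tau$. The bound therefore also holds for $\hat X$.

(iii) Vertex $1$ belongs to an edge. By (E2), we can thus choose $\varepsilon_2=\tilde O(1/n)$ so that $F_n$ grows by more than twice the error in (ii) on every subinterval of $[0,\tau]$ of length $\varepsilon_2$. Discard the misclassified rows, the rows with two distinct values within $\varepsilon_2$, and the rows with an entry within $\varepsilon_2$ of $\tau$. These are $\tilde O(1)$ rows. In any other row, equal entries in $[0,\tau]$ are merged by step 3, and (ii) preserves the strict inequalities. ∎

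**Proof of Theorem 2(i)** Assumptions (A1)–(A3) hold with $\tau=b=1$ and a constant $M$. All bounds below are uniform over the class. Put
$$\gamma=(2s-1)/4,\qquad m=\lceil n^\gamma\rceil.$$
We locate points at which all columns can be cut exactly, and then resample the array between these points.

*Step 1: a pilot estimator.* Use Theorem 1 and the Dvoretzky–Kiefer–Wolfowitz inequality. With high probability, $\hat X-X=\tilde O(n^{-1/2})$ entrywise, and $\hat X^{(k)}$ lies in the cell of $X^{(k)}$ for all but $B$ rows. Here $B=\tilde O(1)$ is a deterministic bound.

Divide the unit cube into half-open cubes of side $h=1/\lceil n^{1/(4d)}\rceil$. A *tile* is a nonempty intersection of a cube with a cell. Its $\mu$-measure is at least $h^d/d!$. By (E1) and Hoeffding's inequality, with high probability the frequency of every tile in $\hat X$ is within $\tilde O(n^{-1/2})$ of its probability.

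Choose a density $\hat p$ in the class that minimizes the largest of these discrepancies, up to $1/n$. It depends only on the ranks. The averages of $p$ and $\hat p$ on each tile differ by $\tilde O(n^{-1/2}h^{-d})$, and both functions oscillate by $O(h^s)$ there. Hence, with high probability,
$$\sup|\log\hat p-\log p|=O(n^{-1/(8d)}).\tag{6}$$

*Step 2: exact cuts.* Fix a row $k$ and put $t=X_1^{(k)}$. Let $r_i(k)$ be the number of entries of column $i$ that are at most $t$. We guess these numbers from the ranks.

Start with $\hat r_1=R_1^{(k)}$, and apply the following rule in a fixed order for as long as possible. Suppose that $\hat r_i$ is defined, $\hat r_j$ is not, and $H_{ij}$ contains rows $l,l'$ with
$$R_i^{(l)}\le\hat r_i<R_i^{(l')},\qquad R_j^{(l')}=R_j^{(l)}+1.$$
Then set $\hat r_j=R_j^{(l)}$. Call $k$ a *cut* if all $d$ numbers become defined. Call $k$ *clean* if no misclassified row has an entry within $3\varepsilon$ of $t$. By (E1), all but $\tilde O(1)$ rows are clean.

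If $k$ is clean, every guess is correct. Indeed, suppose $\hat r_i=r_i$, so that $X_i^{(l)}\le t<X_i^{(l')}$. The entries $X_j^{(l)}$ and $X_j^{(l')}$ are consecutive in their column, so they are within $\varepsilon$ of each other by (E2). By (5), both rows have an entry within $3\varepsilon$ of $t$. They are therefore true ties. Thus $X_j^{(l)}\le t<X_j^{(l')}$, which means $\hat r_j=r_j$.

We next show that cuts are frequent. By connectedness, there are blocks $D_1,\dots,D_v$ of partitions in $\mathcal S$ that cover $\{1,\dots,d\}$, such that $1\in D_1$ and each later block meets the union of the earlier ones. Say that a value in a row has type $D$ if $D$ is the set of coordinates taking that value. Call an interval *nested* if the values that it contains have, in increasing order, exactly the types
$$D_v,\dots,D_2,D_1,D_1,D_2,\dots,D_v.$$

Let $k$ be the row carrying the first value of type $D_1$ in a nested interval. If $k$ is clean, it is a cut. Otherwise, let $D_e$ be the first block containing an undefined coordinate $j$ when the rule stops. This block also contains a defined coordinate $i$. Its two values bracket $t$, and they are consecutive in column $j$ because $j$ belongs to no earlier block. Their rows are in $H_{ij}$ because $k$ is clean. The rule could therefore be applied again, a contradiction.

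Each interval of the grid of mesh $1/n$ is nested with probability at least $c$. To see this, split it into $2v$ equal parts and choose $2v$ distinct rows in order. With probability at least $c/n$, a chosen row has exactly one value in the interval, of the required type and in the required part. All other rows avoid the interval with probability at least $(1-C/n)^n$. Different choices of rows give disjoint events, and summing over them proves the claim.

Let $\xi$ count the nested intervals among $m$ consecutive grid intervals, so that $E\xi\ge cm$. Resampling one row changes $\xi$ by at most $2d$. It changes it only if the old or new row has an entry in the window, which has probability $O(m/n)$. The Doob martingale of $\xi$ thus has increments bounded by $2d$ and total conditional variance $V\le Cm$. Freedman's inequality [11] bounds the probability of a deviation $x$ by $2\exp\{-x^2/(2Cm+4dx)\}$. Hence $\xi\ge E\xi/2$ with probability $1-O(e^{-cm})$.

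By a union bound, with high probability every interval of length $2m/n$ contains the first entries of at least $cm$ cuts.

Sort the cuts by their first rank. Select every $m$-th one, starting from an independent uniform offset in $\{1,\dots,m\}$, and drop the first and last selected. Denote the remaining cuts by $k_1,\dots,k_{J-1}$, so that $J\le Cn/m$. With probability $1-\tilde O(1/m)$, they are all clean.

Put $t_\alpha=X_1^{(k_\alpha)}$. Put $\hat t_\alpha=R_1^{(k_\alpha)}/(n+1)$ in $\mathcal R_n$, and $\hat t_\alpha=t_\alpha$ in $\mathcal R_n^+$. Set $t_0=\hat t_0=0$ and $t_J=\hat t_J=1$. The intervals $(\hat t_{\alpha-1},\hat t_\alpha]$ are called *gaps*. Let $\psi$ be the piecewise linear map with $\psi(\hat t_\alpha)=t_\alpha$, and let $\beta_\alpha$ be its slope on gap $\alpha$.

Each interval $(t_{\alpha-1},t_\alpha]$ contains between $m$ and $2m$ cuts. Its length is therefore at most $Cm/n$, and it contains between $m$ and $Cm$ entries of the first column. Apply Bernstein's inequality to this uniform column, with a union bound over intervals. With high probability,
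$$\hat t_\alpha-\hat t_{\alpha-1}\le Cm/n,\qquad\beta_\alpha=1+\tilde O(m^{-1/2}),\qquad\sup_u|\psi(u)-u|=\tilde O(n^{-1/2}).\tag{7}$$

*Step 3: the randomization.* Put $Z=\psi^{-1}(X)$, entrywise. It has the same pooled order as $X$, and it equals $X$ in $\mathcal R_n^+$. It is therefore enough to simulate $Z$.

Let $\mathcal Y$ consist of the data and the offset. Let $K$ be the set of selected rows in $\mathcal R_n$, and the set of all rows in $\mathcal R_n^+$. For $k\in K$, the entry $Z_1^{(k)}$ is determined by $\mathcal Y$. Define a product measure $\nu$ on arrays. Its factor for row $k$ is $\mu$ if $k\notin K$, and $\sum_{\pi\in\mathcal S}\mu_\pi(\cdot\mid z_1=Z_1^{(k)})$ if $k\in K$.

Let $\Omega$ be the set of arrays $z$ such that:

- (a) $z$ has the observed ranks;
- (b) exactly $\hat r_i(k_\alpha)$ entries of column $i$ are at most $\hat t_\alpha$, for all $i$ and $0<\alpha<J$;
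- (c) the cell of $z^{(k)}$ contains $\hat X^{(k)}$ for all but at most $B$ rows.

Both $\nu$ and $\Omega$ are determined by $\mathcal Y$. The randomization draws an array from the law proportional to
$$\mathbf 1_\Omega(z)\prod_k\hat p(z^{(k)})\,\nu(dz).\tag{8}$$
It is defined arbitrarily if $\nu(\Omega)=0$.

By Steps 1 and 2, $P(Z\notin\Omega)=\tilde O(1/m)$. Given $\mathcal Y$, $(t_\alpha)$ and $Z\in\Omega$, the law of $Z$ is proportional to
$$\mathbf 1_\Omega(z)\prod_kp\big(\psi(z^{(k)})\big)\prod_\alpha\beta_\alpha^{N_\alpha(z)}\,\nu(dz).\tag{9}$$
Here $N_\alpha(z)$ is the number of *free values* in gap $\alpha$. There is one free value for each block of each row, except for the blocks containing a fixed first entry.

To justify (9), fix the ranks and the offset. The rows $k_\alpha$ are then deterministic. Conditioning amounts to restricting the product density and fixing the first entries of the rows in $K$. The factors $\beta_\alpha$ are the Jacobian of $\psi$.

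*Step 4: comparison of (8) and (9).* By (a) and (b), the gap containing each entry of $z\in\Omega$ is determined by $\mathcal Y$. Fix $\mathcal Y$ and $(t_\alpha)$ such that $\nu(\Omega)>0$, the bounds (6) and (7) hold, and each gap has at most $Cm$ entries. By the above and (E1), this excludes probability $\tilde O(1/m)$.

Let $\sigma$ list the cells of the $n$ rows, and let $\Omega_\sigma$ be the corresponding part of $\Omega$. Consider only those $\sigma$ with $\nu(\Omega_\sigma)>0$. Write $\nu_\sigma$ for the normalized restriction of $\nu$ to $\Omega_\sigma$, and $E_\sigma$ for its expectation.

Under $\nu_\sigma$, the free values are uniform, subject to lying in their gaps and to order constraints within rows and columns. Constraints between different gaps hold automatically. Hence the contents of the gaps are independent. The law of the content of a gap depends on $\sigma$ only through the rows that have an entry in that gap.

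Let $w$ be $s$-Hölder on each cell, with a bounded constant, and put $S_w(z)=\sum_kw(z^{(k)})$. Within $\Omega_\sigma$, changing the content of one gap changes $S_w$ by at most $\kappa=Cm(m/n)^s$. The bounded differences inequality [17] and Jensen's inequality give, for all real $\lambda$,
$$1\le E_\sigma e^{\lambda(S_w-E_\sigma S_w)}\le e^{\lambda^2\delta^2/8},\qquad\delta^2:=J\kappa^2\le Cn^{1-2s}m^{1+2s}\le Cn^{-\gamma}.\tag{10}$$

Apply this to $w_1=\log p\circ\psi$ and $w_2=\log\hat p$. This is allowed because $\psi$ preserves cells and has bounded slopes. Each $N_\alpha$ is constant on $\Omega_\sigma$. By (10) with $\lambda=1,2$, the conditional densities of (8) and (9) given $\sigma$, with respect to $\nu_\sigma$, have variance $O(\delta^2)$. Both conditional laws are therefore within $O(\delta)$ of $\nu_\sigma$ in total variation.

It remains to compare the two laws of $\sigma$. Put $w=w_1-w_2$. By (6) and (7), $\eta:=\sup|w|=O(n^{-1/(8d)})$. By (10), the logarithm of the ratio of the masses that (9) and (8) give to $\Omega_\sigma$ is
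$$E_\sigma S_w+\sum_\alpha N_\alpha(\sigma)\log\beta_\alpha+O(\delta^2).\tag{11}$$

By (c), two lists $\sigma,\sigma'$ differ in at most $2B$ rows, and these rows meet at most $2Bd$ gaps. Couple $\nu_\sigma$ and $\nu_{\sigma'}$ so that all other gaps have the same content. A row that changes cell contributes at most $2\eta$ to the difference of the sums $S_w$. The other rows are controlled by the Hölder bound. Thus
$$|E_\sigma S_w-E_{\sigma'}S_w|\le4B\eta+2Bd\kappa,\qquad\sum_\alpha|N_\alpha(\sigma)-N_\alpha(\sigma')|\le2Bd.$$
The quantity (11) therefore varies with $\sigma$ by $\tilde O(\eta+\delta+m^{-1/2})$. After normalization, the same bound holds for the total variation distance between the two laws of $\sigma$.

Finally, average over $\mathcal Y$ and $(t_\alpha)$, and add $P(Z\notin\Omega)$. The simulated array has the law of $Z$ up to an error $\tilde O(n^{-1/(8d)}+n^{-\gamma/2})$. ∎

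**Proof of Theorem 2(ii)** Let $P_0=\mu/|\mathcal S|$. Randomization cannot increase total variation distance. For any $P_1$ in the class, $2\Delta$ is thus at least the distance between $P_0$ and $P_1$ in the richer experiment minus their distance in the poorer one.

Suppose the tie graph is disconnected, and choose a component not containing $1$. Define $P_1$ by giving the blocks in this component the density $1+c_0(2x-1)$ instead of the uniform one. For small $c_0>0$, this law is in the class. It is the image of $P_0$ under increasing maps of some columns other than the first. The two laws therefore agree in $\mathcal R_n^+$, and hence in $\mathcal R_n$.

On the other hand, take a column in that component. The proportion of its entries below the median of the first column is a function of the pooled order, and it separates $P_0$ from $P_1$ consistently. Neither distance can tend to zero.

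Now let $s\le1/2$. Fix an integer $a\ge1$, and put $N=an$ and $\epsilon=c_0N^{-1/2}$. Define
$$dP_1=(1+\epsilon\phi)\,dP_0,\qquad\phi(x)=\cos(2\pi x_1)\cos(2\pi Nx_2)\,\mathbf 1(x\text{ has no ties}).$$
For a small $c_0$, independent of $a$ and $n$, this law is in the class. We have $E_0\phi=0$ and $E_0\phi^2=1/(4|\mathcal S|)$. The central limit theorem for $\sum_k\phi(X^{(k)})$ shows that the distance in $\mathcal X_n$ has lower limit at least $c_1a^{-1/2}$, with $c_1>0$ independent of $a$.

Let $V$ record which rows have no ties, together with the whole array, except that in these rows $x_2$ is replaced by $\lceil Nx_2\rceil$. Since the cosine integrates to zero over each period, $V$ has the same law under $P_0$ and $P_1$.

The observation in $\mathcal R_n^+$ is determined by $V$ and by those hidden entries that share their period with another entry of column $2$. The expected number of such entries is at most $n^2/N=n/a$. Given $V$, they are independent, and each contributes at most $\epsilon^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the distance in $\mathcal R_n^+$ is at most $(n\epsilon^2/a)^{1/2}=c_0/a$.

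For large $a$, we have $c_1a^{-1/2}>c_0/a$, which proves the claim. ∎

**Proof of Proposition 1** By Example 1, assumptions (A1)–(A3) hold with $\tau=b=1$.

(i) Almost surely, $X_j=X_l$ implies that both equal $X_0$. For $t<u$, we have $P(X_i\le u\mid X_0=t)=f_i(u)$. Conditional independence then gives
$$f_i(u)=P(X_i\le u\mid X_j=X_l\le u).$$
The conditioning event has probability $\int_0^ug_jg_l$, which is bounded away from zero for $u\ge\delta$.

Computed from $X$ and divided by $n$, the two counts in $\hat f_i$ are empirical subdistribution functions. Their errors are uniformly $O_P(n^{-1/2})$. By Theorem 1, $\hat X-X=O_P(n^{-1/2})$ uniformly over the entries, and only $\tilde O(1)$ rows have wrong ties. By (E1), replacing $X$ by $\hat X$ changes each count by $O_P(\sqrt n)$, uniformly in $u$.

(ii) Here $g_i=\theta_i$ and $f_i'=1-\theta_i$, so $p$ depends only on the partition. The likelihood is multinomial, with positive and smooth cell probabilities. Since $P(X_i=X_j)=\theta_i\theta_j$ and $d\ge3$, the parametrization has a smooth left inverse.

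Under these conditions, Birch's theorem [4] states that the maximum likelihood estimator is a function of the frequencies that is differentiable at the true probabilities. By Theorem 1, the frequencies in $\hat X$ and $X$ differ by $\tilde O(1/n)$, once the $\tilde O(1)$ rows of $\hat X$ with a partition outside $\mathcal S$ are omitted. The result follows. ∎

**Proof of Theorem 3** Suppose $v^TI(\theta)v=0$. Taking $A=\{1,\dots,d\}$ in (2) shows that $v^T\nabla\log\lambda_S$ does not depend on $S$. By (B2), $v=0$. Thus $I(\theta)$ is positive definite. It is continuous by dominated convergence.

*Step 1: replacing $\hat X$ by $X$.* Define $\tau$ by $P(X_1>\tau)=(\log n)^{-2}$, and take $b=C\log n$. Each pair is bivariate Marshall–Olkin. Its density off the diagonal is bounded, and for an edge its tie density is at least $ce^{-Ct}$. Assumptions (A1)–(A3) therefore hold.

Let $t_n$ be the entry of the first column with $F_n(t_n)=u_n$. With high probability, $F_n(\tau)-u_n\ge1/(2\log n)$. By Theorem 1, (E1) and (E2), the events of $X$ up to $t_n$ and those of $\hat X$ up to $u_n$ can be matched, with $\tilde O(1)$ exceptions. Matched events $(k,t)$ and $(k,\hat t)$ have the same type and satisfy $\hat t=F_n(t)+\tilde O(1/n)$.

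A row can have different surviving sets at two matched events only if it has an entry $x\le\tau$ with $F_n(x)=F_n(t)+\tilde O(1/n)$. By (E1) and (E2), there are $\tilde O(1)$ such rows. Also $\sum_AY_A(t)\ge n/\log n$ for $t\le t_n$. The two values of $\bar\zeta$ therefore differ by $\tilde O(1/n)$.

There are at most $nd$ events, and all summands are bounded. Hence
$$\mathcal U(\theta';\hat X,u_n)=\mathcal U(\theta';X,t_n)+\tilde O(1)\tag{12}$$
with high probability, uniformly for $\theta'$ near $\theta$.

*Step 2: expansion of the score.* This step follows [2]. Let $\mathcal M_{A,D}^{(k)}$ be the compensated counting process of the transitions of type $(A,D)$ in row $k$. By the definition of $\bar\zeta$,
$$\sum_{A,D}Y_Aq_{A,D}\big(\zeta_{A,D}-\bar\zeta(Y)\big)=0.\tag{13}$$
Consequently,
$$\mathcal U(\theta;X,t_n)=\sum_{k,A,D}\int_0^{t_n}\big(\zeta_{A,D}-\bar\zeta(Y(t))\big)\,d\mathcal M_{A,D}^{(k)}(t).$$
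The variables
$$\ell_k=\sum_{A,D}\int_0^\infty\big(\zeta_{A,D}-\bar\zeta(y(t))\big)\,d\mathcal M_{A,D}^{(k)}(t)$$
are independent, identically distributed and centered, with covariance $I(\theta)$. Since $t_n$ is a stopping time, the martingale isometry bounds $n^{-1}E|\mathcal U(\theta;X,t_n)-\sum_k\ell_k|^2$ by
$$C\int_0^\infty E\Big[\frac{\sum_AY_A(t)}n\Big(|\bar\zeta(Y(t))-\bar\zeta(y(t))|^2\,\mathbf 1(t\le t_n)+\mathbf 1(t>t_n)\Big)\Big]dt.$$
We have $Y(t)/n\to y(t)$ and $t_n\to\infty$ in probability, and the integrand is at most $CP(\max_iX_i\ge t)$. The integral therefore tends to zero.

Differentiating (13) in $\theta$ shows that the compensator of $\nabla_\theta\mathcal U(\theta;X,t_n)$ is
$$-\int_0^{t_n}\sum_{A,D}Y_Aq_{A,D}\big(\zeta_{A,D}-\bar\zeta(Y)\big)^{\otimes2}dt.$$
The martingale part is $O_P(\sqrt n)$. By the same domination, $n^{-1}\nabla_\theta\mathcal U\to-I(\theta)$ in probability. By (B1), the second derivatives of $\mathcal U$ are $O(n)$ near $\theta$. A Taylor expansion in (3), together with (12) and (B3), gives
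$$\sqrt n(\hat\theta-\theta)=I(\theta)^{-1}n^{-1/2}\sum_k\ell_k+o_P(1).\tag{14}$$

*Step 3: efficiency.* For $h$ near zero, consider the chain with time-dependent rates
$$q_{A,D}(\theta+h)\exp\{-h^T\bar\zeta(y(t))\},$$
where $\bar\zeta$ and $y$ are evaluated at $\theta$. This is the model with parameter $\theta+h$ after a deterministic time change common to all coordinates. Its ranks therefore have the law corresponding to $\theta+h$.

The log-likelihood of a row is the sum of the log-rates at its transitions minus the integrated total rate. Its first three derivatives in $h$ are bounded by $C(1+\max_iX_i)$, and $\max_iX_i$ has an exponential moment. The submodel is thus differentiable in quadratic mean at $h=0$. Its score is $\ell_k$ and its information is $I(\theta)$.

By (14) and Le Cam's third lemma, $\hat\theta$ is regular with the stated limit. Hájek's convolution theorem [21, Theorem 8.8] states that, in such a submodel, the limit law of any regular estimator is $N(0,I(\theta)^{-1})$ convolved with some distribution. Every regular rank-based estimator is regular in this submodel, which completes the proof. ∎
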